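# Short Proofs for Centralized Hierarchical Coded Caching over Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Wu and Cheng introduced the hierarchical placement delivery array (HPDA) for networks in which a server reaches its users through cache-aided mirror sites. They constructed two classes of HPDAs and showed that the first attains the optimal server load at its memory points, under uncoded placement and exact decoding, when there are at least as many files as users. This paper gives short, self-contained proofs of these results with the same parameters and hypotheses. Both classes come from one operation, which fills all-star blocks of a single-layer array with a second array. The lower bound comes from one induction, which deletes a user and a file together. It needs no entropy, no orderings of the users and no separate averaging over demand vectors.

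**Index Terms.** Hierarchical coded caching, placement delivery array, uncoded placement, transmission load.

## I. Introduction

Caches filled before the requests are known allow one coded transmission to serve several users. For $K$ users on a shared link, each storing a fraction $t/K$ of $N$ files with $t$ an integer, the scheme of Maddah-Ali and Niesen [1] (the MN scheme) has load $(K-t)/(t+1)$. This is optimal under uncoded placement when $N\ge K$ [2], [3]. Yan *et al.* [4] described the MN scheme, and many others, by a placement delivery array (PDA).

### A. Two-layer hierarchical network model

In the network of Karamchandani *et al.* [5], the server broadcasts to $K_1$ mirror sites with load $R_1$, and each mirror site broadcasts to its own $K_2$ users with load at most $R_2$. Kong, Wu and Cheng [6] extended PDAs to this network. Their central result is a class of HPDAs with optimal $R_1$ under uncoded placement for $N\ge K_1K_2$ [6, Theorem 2 and Corollary 1]. They also built an HPDA from any two PDAs [6, Theorem 3].

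### B. Contribution and paper organization

We reprove all three theorems of [6] and its corollary, keeping their numbering. The statements and the arrays are due to [6]. The proofs are simplified in two ways.

- The two classes of HPDAs, which are verified separately in [6], follow from a single filling lemma (Lemma 1). No integer offsets or disjointness calculations are needed.
- The converse follows by summing one deletion inequality over all pairs of a user and a file (Lemma 2), and then using convexity. The induction is on the worst-case load itself, so no bound for a fixed demand has to be proved first and symmetrized afterwards.

The only outside result we use is Jensen's inequality.

Section II gives the model and discusses earlier proofs. Section III defines the arrays, and Section IV states the results. Sections V and VI treat the two constructions, and Section VII concludes. The converse is in the Appendix.

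### C. Notations

- $[a]=\{1,\dots,a\}$, and $\binom ab=0$ if $b>a$.
- An array entry is either a star $*$ or a *symbol*. Symbols may be sets or pairs, since any numbering turns them into integers.
- A *star row* of an array is a row in which every entry is a star.

## II. Problem Definitions and Prior Works

### A. Hierarchical Caching System

A $(K_1,K_2;M_1,M_2;N)$ system has $N$ files $W_1,\dots,W_N$ of $B$ bits each and $K=K_1K_2$ users. The user set $[K]$ is partitioned into groups $\mathcal U_1,\dots,\mathcal U_{K_1}$ of size $K_2$, and $\mathcal U_k$ is attached to mirror site $k$.

- **Placement phase.** Each mirror site stores at most $M_1B$ bits of the library, and each user stores at most $M_2B$. The placement is *uncoded*: a cache holds the bits in a fixed, arbitrary set of positions. The scheme is *$F$-division* if it works on $F$ equal packets $W_{n,j}$ of each file.
- **Delivery phase.** User $u$ requests $W_{d_u}$, and the demand $\mathbf d\in[N]^K$ is known to all. The server broadcasts $R_1B$ bits. Each mirror site computes at most $R_2B$ bits from this message and its cache, and broadcasts them to its group. Every user must recover its file exactly from its own cache and its mirror site's message.

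We write $R_1^*$ for the infimum of $R_1$ over all such schemes and all $B$.

### B. Prior Works

*Constructions.* Replacing star rows by distinct new integers is the idea of [6, Section V]. It was later applied to PDAs from designs in [7]. Pandey, Rajput and Rajan [8] give a short direct verification of a scheme that contains the scheme of Theorem 2 as a special case. That check concerns the scheme rather than the array. Lemma 1 gives, at about the same length, the arrays of both Theorem 2 and Theorem 3. The product PDA in Section VI is known [9], [10], and it is used for networks with shared and private caches in [11].

*Converse.* As in [6], we give each user the cache of its mirror site. The single-layer inequality that is then needed, our Lemma 2, is due to Wan, Tuninetti and Piantanida [2, (18)]. They apply the acyclic index coding bound and sum it over all orderings of the users and all distinct demands. The appendix of [6] follows this method, using genie-aided users and Fourier–Motzkin elimination. The converse in [3] averages over types of demands and also covers $N<K$.

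The simplest earlier proof we know is that of Krishnan, Natarajan and Lalitha [12]. They first prove a general data exchange bound by an induction on the nodes, following [13]. They then specialize it to a fixed demand, average over $N$ cyclic demands, and apply Jensen's inequality. We keep this last step and replace the first three by one count. Our deletion step, if iterated, produces the acyclic sets of [2], and averaging over the deleted object is familiar from the Caro–Wei bound on independent sets [14]. The saving comes from deleting a file together with the user and allowing files of unequal sizes, so that what remains is again a caching problem.

## III. Hierarchical Placement Delivery Array

### A. Placement Delivery Array

**Definition 1** ([4]). An $F\times K$ array $(p_{j,u})$ is a $(K,F,Z,S)$ PDA if:

- **C1.** Every column has $Z$ stars.
- **C2.** Exactly $S\ge1$ different symbols occur.
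- **C3.** If distinct cells $(j,u)$ and $(j',v)$ hold the same symbol, then $p_{j',u}=*$.

Exchanging the cells in C3 gives $p_{j,v}=*$. The condition also forces $j\ne j'$ and $u\ne v$, so it is equivalent to the usual one.

### B. Hierarchical Placement Delivery Array

Consider an array $\mathbf P=(\mathbf P^{(0)},\mathbf P^{(1)},\dots,\mathbf P^{(K_1)})$ with $F$ rows. The part $\mathbf P^{(0)}$ has $K_1$ columns of stars and blanks, and $\mathcal J_k$ denotes the set of rows with a star in its $k$-th column. For $k\in[K_1]$, the part $\mathbf P^{(k)}=(p_{j,u})$ has columns $u\in\mathcal U_k$, and $\mathcal S_k$ denotes its set of symbols.

**Definition 2** ([6]). For $Z_1,Z_2<F$ and a set of symbols $\mathcal S_{\rm m}$, the array $\mathbf P$ is a $(K_1,K_2;F;Z_1,Z_2;\mathcal S_{\rm m},\mathcal S_1,\dots,\mathcal S_{K_1})$ HPDA if:

- **B1.** $|\mathcal J_k|=Z_1$ for every $k\in[K_1]$.
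- **B2.** $\mathbf P^{(k)}$ is a $(K_2,F,Z_2,|\mathcal S_k|)$ PDA for every $k\in[K_1]$.
- **B3.** A symbol of $\mathcal S_{\rm m}$ occurs in exactly one $\mathbf P^{(k)}$, and there only in rows of $\mathcal J_k$.
- **B4.** If $(j,u)$ and $(j',v)$ hold the same symbol, with $u\in\mathcal U_k$ and $v\notin\mathcal U_k$, then $p_{j',u}=*$ or $j'\in\mathcal J_k$.

The second clause of B4 in [6] follows by exchanging the two cells. We allow a column to have no stars, as happens in Theorem 2 when $K_2=1$.

**Theorem 1.** Every such HPDA gives an $F$-division scheme with

$$\frac{M_1}{N}=\frac{Z_1}{F},\qquad \frac{M_2}{N}=\frac{Z_2}{F},\qquad R_1=\frac{|\bigcup_k\mathcal S_k|-|\mathcal S_{\rm m}|}{F},\qquad R_2=\max_k\frac{|\mathcal S_k|}{F}.$$

*Proof.* We use the scheme of [6]. For every $n$, mirror site $k$ stores $W_{n,j}$ if $j\in\mathcal J_k$, and user $u$ stores $W_{n,j}$ if $p_{j,u}=*$. Put

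$$X_s=\bigoplus_{(j',v):\,p_{j',v}=s}W_{d_v,j'}.$$

The server sends $X_s$ for every symbol $s\notin\mathcal S_{\rm m}$. Mirror site $k$ then knows $X_s$ for all $s\in\mathcal S_k$, either from the server or, by B3, from its cache. From each it removes the terms with $v\notin\mathcal U_k$ and $j'\in\mathcal J_k$, and it broadcasts the result.

Suppose that $u\in\mathcal U_k$ and $p_{j,u}=s$. The term $W_{d_u,j}$ remains in this broadcast. Every other remaining term has $p_{j',u}=*$, by B2 if $v\in\mathcal U_k$ and by B4 otherwise. User $u$ cancels those terms and obtains $W_{d_u,j}$. ∎

## IV. Main Results

**Theorem 2.** Let $K_1,K_2,t$ be positive integers with $K_2<t<K=K_1K_2$, and put $F=\binom Kt$ and $h=\binom{K-K_2}{t-K_2}$. There is a

$$\Big(K_1,K_2;\,F;\,h,\tbinom{K-1}{t-1}-h;\,\mathcal S_{\rm m},\mathcal S_1,\dots,\mathcal S_{K_1}\Big)$$

HPDA whose $F$-division scheme has

$$\frac{M_1}{N}=\frac hF,\qquad \frac{M_2}{N}=\frac tK-\frac hF, \tag{1}$$

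$$R_1=\frac{K-t}{t+1},\qquad R_2=\frac{K-t}{t+1}-\frac{\binom{K-K_2}{t+1}}{F}+\frac{K_2h}{F}. \tag{2}$$

The proof is in Section V.

**Corollary 1.** If $N\ge K$ and the memory ratios are as in (1), then the optimal server load under uncoded placement is

$$R_1^*=\frac{K-t}{t+1}=\frac{K\left(1-\frac{M_1+M_2}{N}\right)}{K\frac{M_1+M_2}{N}+1}.$$

Theorem 2 gives the upper bound, and the Appendix gives the lower bound.

**Theorem 3.** Let $\mathbf A$ be a $(K_1,F_1,Z_1,S_1)$ PDA and $\mathbf B$ a $(K_2,F_2,Z_2,S_2)$ PDA. There is a $(K_1,K_2;F_1F_2;Z_1F_2,Z_2F_1;\mathcal S_{\rm m},\mathcal S_1,\dots,\mathcal S_{K_1})$ HPDA whose scheme has

$$\frac{M_1}{N}=\frac{Z_1}{F_1},\qquad \frac{M_2}{N}=\frac{Z_2}{F_2},\qquad R_1=\frac{S_1S_2}{F_1F_2},\qquad R_2=\frac{S_2}{F_2}.$$

The proof is in Section VI.

## V. Proof of Theorem 2

### A. Example of the Construction

Take $K_1=K_2=2$ and $t=3$. The MN PDA is shown on the left, and each of its halves has two star rows. We assign those rows to the corresponding mirror site and overwrite them with new symbols:

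$$
\left(\begin{array}{cc|cc}
*&*&*&1\\ *&*&1&*\\ *&1&*&*\\ 1&*&*&*
\end{array}\right)
\longrightarrow
\left(\begin{array}{cc|cc|cc}
*& &2&3&*&1\\ *& &4&5&1&*\\ &*&*&1&6&7\\ &*&1&*&8&9
\end{array}\right).
$$

The server still sends one packet, so $R_1=1/4$, while $R_2=5/4$. Filling the two all-star blocks instead with $\left(\begin{smallmatrix}*&2\\2&*\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}*&3\\3&*\end{smallmatrix}\right)$ gives an instance of Theorem 3.

### B. General Proof of Theorem 2

**Lemma 1 (filling).** Let $\mathbf Q=(q_{j,u})$ be a $(K,F,Z,S)$ PDA, and let $\mathbf B$ be a $(K_2,F',Z',S')$ PDA. Suppose that, for every $k$, the subarray $\mathbf Q^{(k)}$ on the columns $\mathcal U_k$ has $\sigma$ different symbols and at least $hF'$ star rows. Then there is an HPDA with $F$ rows and

$$Z_1=hF',\qquad Z_2=Z-h(F'-Z'),\qquad R_1=\frac SF,\qquad R_2=\frac{\sigma+hS'}{F}.$$

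*Proof.* Let $\mathcal J_k$ consist of $hF'$ star rows of $\mathbf Q^{(k)}$. Form $\mathbf P^{(k)}$ by overwriting these rows with $h$ copies of $\mathbf B$. Give each of the $K_1h$ copies its own new symbols, and let $\mathcal S_{\rm m}$ be the set of all new symbols.

Conditions B1 and B3 hold by construction. Only stars were overwritten, so the numbers of stars and symbols are as claimed, and $Z_1,Z_2\le Z<F$. For B2 and B4, let distinct cells $(j,u)$ and $(j',v)$ hold the same symbol, with $u\in\mathcal U_k$.

- If the symbol is new, both cells lie in one copy of $\mathbf B$, so $p_{j',u}=*$.
- If it is old, then $q_{j',u}=*$. Hence $p_{j',u}=*$ or $j'\in\mathcal J_k$, as B4 requires. If also $v\in\mathcal U_k$, then $j'$ is not a star row of $\mathbf Q^{(k)}$. Hence $p_{j',u}=*$, as B2 requires.

Theorem 1 gives the loads. ∎

*Proof of Theorem 2.* Let $\mathbf Q$ be the MN array. Its rows are the $t$-subsets $\mathcal T$ of $[K]$. The entry $q_{\mathcal T,u}$ is a star if $u\in\mathcal T$, and is the symbol $\mathcal T\cup\{u\}$ otherwise. If distinct cells hold the symbol $\mathcal T\cup\{u\}=\mathcal T'\cup\{v\}$, then $u\ne v$, so $u\in\mathcal T'$. Thus $\mathbf Q$ is a $\big(K,\binom Kt,\binom{K-1}{t-1},\binom K{t+1}\big)$ PDA.

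The star rows of $\mathbf Q^{(k)}$ are the $h$ sets $\mathcal T$ that contain $\mathcal U_k$. Its symbols are the $(t+1)$-sets that meet $\mathcal U_k$, so $\sigma=\binom K{t+1}-\binom{K-K_2}{t+1}$. Apply Lemma 1 with the single row $\mathbf B=(1\ \,2\ \cdots\ K_2)$, which is a $(K_2,1,0,K_2)$ PDA. Since $\binom{K-1}{t-1}/F=t/K$ and $\binom K{t+1}/F=(K-t)/(t+1)$, we obtain (1) and (2). ∎

## VI. Proof of Theorem 3

Write $\mathbf A=(a_{f,k})$ and $\mathbf B=(b_{g,i})$, and label the $i$-th user of $\mathcal U_k$ by $(k,i)$. Define an $F_1F_2\times K$ array $\mathbf Q$ by

$$q_{(f,g),(k,i)}=\begin{cases}(a_{f,k},\,b_{g,i})&\text{if both entries are symbols},\\ *&\text{otherwise.}\end{cases}$$

Two distinct cells with the same symbol project to distinct cells in $\mathbf A$ or in $\mathbf B$, and C3 for that array supplies the required star. So $\mathbf Q$ is a PDA with $S=S_1S_2$ and $Z=Z_1F_2+(F_1-Z_1)Z_2$.

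Column $k$ of $\mathbf A$ has $Z_1$ stars and $F_1-Z_1$ different symbols. Therefore $\mathbf Q^{(k)}$ has at least $Z_1F_2$ star rows and exactly $\sigma=(F_1-Z_1)S_2$ symbols. Apply Lemma 1 to $\mathbf Q$ and $\mathbf B$ with $h=Z_1$. Each mirror column has $Z_1F_2$ stars, and each user column has $Z-Z_1(F_2-Z_2)=Z_2F_1$ stars. The loads are

$$R_1=\frac{S_1S_2}{F_1F_2},\qquad R_2=\frac{\sigma+Z_1S_2}{F_1F_2}=\frac{S_2}{F_2}.\qquad ∎$$

## VII. Conclusion

Both classes of HPDAs in [6] are single-layer PDAs whose all-star blocks have been handed to the mirror sites and refilled. This leaves the server's transmission unchanged. For the first class, with $N\ge K$ and uncoded placement, deleting one user and one file at a time shows that this transmission cannot be shortened.

## Appendix: Lower Bound of $R_1^*$

A *single-layer instance* has $K\ge1$ users and $N\ge K$ files. Here the files $W_n$ are disjoint finite sets of bit positions, of arbitrary and possibly zero sizes. User $u$ knows the bits in a set $\mathcal A_u$ of positions.

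A *code* for a demand $\mathbf d$ is a function $X$ of the library such that, for every $u$, the value of $X$ and the bits in $\mathcal A_u$ determine the bits in $W_{d_u}$. The *load* of the instance is the least real $L$ such that every demand has a code with at most $2^L$ values.

**Lemma 2.** Let $t_x$ be the number of users who know position $x$. Then

$$NL\ \ge\ \sum_x\frac{K-t_x}{t_x+1},$$

where the sum is over all positions of the library.

*Proof.* We use induction on $K$. For $K=1$, the right side is $\sum_n|W_n\setminus\mathcal A_1|$. Each of these $N$ terms is at most $L$, because a code must distinguish all values of the requested bits that the user lacks.

Let $K\ge2$. Delete a user $u$, a file $W_n$, and all positions in $\mathcal A_u$. This leaves an instance with $K-1$ users and $N-1$ files, whose load we call $L_{u,n}$. We claim that

$$L\ \ge\ |W_n\setminus\mathcal A_u|+L_{u,n}. \tag{3}$$

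Extend any demand of the smaller instance by $d_u=n$, and take a code $X$ for it with at most $2^L$ values. Set the bits in $\mathcal A_u$ to zero. Since user $u$ decodes, $X$ now determines the $m=|W_n\setminus\mathcal A_u|$ remaining bits of $W_n$. So one of their $2^m$ assignments is compatible with at most $2^{L-m}$ values of $X$. With that assignment fixed, $X$ is a code for the smaller instance. This proves (3).

Sum (3) over all $KN$ pairs $(u,n)$, and bound each $L_{u,n}$ by the induction hypothesis. A position $x$ lies in $W_n\setminus\mathcal A_u$ for $K-t_x$ pairs. It survives the deletion for $(K-t_x)(N-1)$ pairs, and then $t_x$ is unchanged. Hence

$$KNL\ \ge\ \sum_x(K-t_x)\left(1+\frac{K-1-t_x}{t_x+1}\right)=K\sum_x\frac{K-t_x}{t_x+1}.\qquad ∎$$

*Proof of the lower bound in Corollary 1.* Take any hierarchical scheme with uncoded placement and $N\ge K$. Let $\mathcal A_u$ be the set of positions stored by user $u$ or by its mirror site. These bits and the server's message determine the mirror site's message, and hence $W_{d_u}$. So the server's message is a code for this single-layer instance, and $L\le R_1B$.

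The mean of $t_x$ over the $NB$ positions is $\sum_u|\mathcal A_u|/(NB)\le K(M_1+M_2)/N$, and this last quantity equals $t$ by (1). The function $y\mapsto\frac{K-y}{y+1}=\frac{K+1}{y+1}-1$ is convex and decreasing for $y\ge0$. Lemma 2 and Jensen's inequality therefore give

$$R_1\ \ge\ \frac1{NB}\sum_x\frac{K-t_x}{t_x+1}\ \ge\ \frac{K-t}{t+1}.\qquad ∎$$
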